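\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\begin{document}

\title{Median Resets Remove the Scale Fragility of Discrete-time PI Consensus on Directed Networks of Bounded In-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral action lets marginal cost controllers agree exactly under constant disturbances and ramping references. However, every linear time-invariant integral controller fed only by the local consensus error becomes unstable on long directed rings. This article first shows that zero-crossing resets do not cure this defect: for all gains with a positive integral part, the discrete-time PI+Reset protocol has exponentially growing solutions on arbitrarily long rings. A different reset mechanism is then designed, based on a median of error increments. It needs a common sampling grid and a bound on the in-degree, but no extra message, shared counter, network size or eigenvalue. It achieves exact exponential consensus on every digraph within the degree bound that has normalized weights and a spanning tree, and also under uniformly connected switching with a dwell time. On fixed digraphs, the errors and inputs obey bounds that are independent of the network size. Finally, under the same network assumptions, any stabilizable and detectable linear agents with poles in the closed unit disc are synchronized by one network-independent controller that uses relative outputs alone. The pole condition is necessary for controllers of subexponential gain.
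\end{abstract}

\noindent\textbf{Keywords:} Distributed consensus control, economic dispatch, reset control, scale fragility, string stability, directed networks.

\begin{center}\textsc{Nomenclature}\end{center}
\begin{tabbing}
\hspace{2.6cm}\=\kill
ED, MC\> economic dispatch, marginal cost\\
LTI\> linear time-invariant\\
PI+R, PI+MR\> PI control with zero-crossing reset, with median reset\\
$n$, $\Delta$, $M$\> the number of agents, the in-degree bound, the reset period\\
$\lambda_i^k$, $u_i^k$, $d_i$\> the state, input and disturbance of agent $i$\\
$a_{ij}^k$, $\xi_i^k$\> the link weights and the local consensus error\\
$k_i[t]$, $E_i[t]$\> the $t$-th reset instant and the error sampled there\\
$w_i^k$\> the disturbance plus the integral term, called the rate\\
$\kappa$\> a constant that may change from line to line
\end{tabbing}

\section{Introduction}
In distributed ED of a battery network, the units must agree on one MC. Proportional consensus leaves a static error under persistent disturbances, and PI consensus overshoots. Zhang, Liu and Chen \cite{ZLC} therefore let each agent reset its integrator when its own error crosses zero; see also \cite{ZLWC}. The analysis in \cite{ZLC} assumes a fixed undirected graph, while plug-and-play operation and large networks are tested by simulation. This raises a basic question. Can one reset controller, fed only by the local error and never retuned, provide exact integral action on a network of any size whose links may be one-way?

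\textit{1). On linear schemes.} For LTI controllers the answer is negative. A loop with two integrators amplifies errors exponentially along a directed chain \cite{SPH} and is unstable on long directed rings \cite{SSM,TBS}. Tegling, Bamieh and Sandberg \cite{TBS} call this loss of stability \emph{scale fragility}. More generally, LTI protocols that use only relative outputs and work on all digraphs are essentially confined to neutrally stable agents \cite{LSS}. The known remedies supply more information. The protocols in \cite{SS} exchange controller states, and serial consensus \cite{HT} needs an extra message or two-hop measurements.

\textit{2). On nonlinear schemes.} A reset can overcome a limitation of linear feedback in a single loop \cite{BHC}, and resets have been used to improve synchronization transients \cite{MXS}. Adaptive protocols \cite{LWDR} need no knowledge of the digraph, but they work in continuous time and rely on increasing gains. On the negative side, \cite{FS} rules out size-independent error bounds, even for nonlinear digital controllers, when arbitrary bounded forces act on all members of a chain. That result leaves constant disturbances and maneuvering leaders open.

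This article answers the question positively for networks of bounded in-degree. The contributions are as follows.
\begin{enumerate}
\item The PI+R law of \cite{ZLC} is itself scale fragile whenever its integral gain is positive (Theorem \ref{th:ring}).
\item A PI+MR law achieves exact exponential consensus on all fixed digraphs of in-degree at most $\Delta$ with a spanning tree, and under uniformly connected switching with a dwell time (Theorem \ref{th:conv}). On fixed digraphs its errors and inputs are bounded independently of $n$, even behind maneuvering leaders with bounded rates (Theorem \ref{th:bound}). In particular, it is string stable in this sense without communication.
\item On the same networks, all stabilizable and detectable linear agents with poles in the closed unit disc can be synchronized from relative outputs alone (Theorem \ref{th:gen}). Thus neither neutral stability nor an exchange of controller states is needed. The pole condition is sharp for controllers of subexponential gain (Proposition \ref{pr:sharp}).
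\end{enumerate}

Several ideas are borrowed. Signaling through the plant by time-varying feedback goes back to \cite{AM}. Bounding a combination of error and rate follows \cite{HT}, the moving frame of Section 3.4 follows \cite{SS}, and its use of Helly's theorem follows \cite{MHVG}. The new step is to make the neighbors' corrections sparse in time and to treat them as outliers. A sign-dependent reset then keeps the error bounded although the agents' cycles are not aligned.

Section 2 gives the model and a consensus lemma. Section 3 contains the schemes and their analysis. Section 4 works out three cases, and Section 5 concludes.

\section{Preliminaries}
\subsection{The Consensus Layer of ED}
Each battery computes its output from its MC estimate, so only the consensus layer is modeled here. For $i\in\{1,\dots,n\}$,
\begin{equation}\label{plant}
\lambda_i^{k+1}=\lambda_i^k+d_i+u_i^k,\qquad
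\xi_i^k=\sum_{j}a_{ij}^k(\lambda_j^k-\lambda_i^k).
\end{equation}
Both loops of the first scheme in \cite{ZLC} have this form, with the mismatch feedback or the mismatch increment in place of $d_i$. Here $d_i$ is an unknown constant. An agent that never has an in-neighbor is called a \emph{leader}. Its increment $d_i^k$ may vary with time, as for a price reference.

The controller of agent $i$ receives only the number $\xi_i^k$. It sees neither $\lambda_i^k$ nor the separate terms of the sum.

\subsection{Control Objectives}
One controller, the same for all agents and all networks, should meet two goals.
\begin{itemize}
\item \emph{Exact consensus:} $\lambda_i^k-\lambda_j^k\to0$ for all $i,j$ and all constant disturbances.
\item \emph{Scalable transients:} $|\xi_i^k|$ and $|u_i^k|$ are bounded in terms of the initial errors and the spread of the disturbances, with constants independent of $n$.
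\end{itemize}

\subsection{Graph Theory}
There is an edge $j\to i$ at time $k$ if $a_{ij}^k>0$. A digraph has a spanning tree if some vertex, called a root, has a directed path to every other vertex.

\begin{assumption}\label{as:deg}
The weights satisfy $a_{ij}^k\ge0$, $a_{ii}^k=0$ and $\sum_ja_{ij}^k\le1$. Each agent has at most $\Delta$ in-neighbors at each time.
\end{assumption}
\begin{assumption}\label{as:dwell}
Two changes of the same row $(a_{ij}^k)_j$ are at least $2M$ steps apart, where $M$ is the period of the controller.
\end{assumption}
\begin{assumption}\label{as:conn}
For some $\underline a>0$ and some $T$, all nonzero weights are at least $\underline a$, and the union of the graphs over any $T$ consecutive steps has a spanning tree.
\end{assumption}

The controllers do not know $n$, $T$ or $\underline a$. A fixed digraph with a spanning tree satisfies Assumptions \ref{as:dwell} and \ref{as:conn}. The following lemma is standard \cite{CMA}, and a proof is included for completeness.

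\begin{lemma}\label{le:cons}
Suppose that
$$y_i^{k+1}=\sum_j\sum_{l=0}^{\tau}\pi_{ijl}^k\,y_j^{k-l}+\varepsilon_i^k,\qquad k\ge0,$$
where for each $i,k$ the coefficients are nonnegative, sum to one, and satisfy $\pi_{ii0}^k\ge\eta>0$. Call $j\to i$ active at step $k$ if $\sum_l\pi_{ijl}^k\ge\eta$. Suppose that the edges active during any $T'$ consecutive steps contain a spanning tree. Let $S^k$ be the diameter of $\{y_i^l:1\le i\le n,\ k-\tau\le l\le k\}$. Then
$$S^k\le\kappa\rho^kS^0+\kappa\sum_{s<k}\rho^{k-s}\max_i|\varepsilon_i^s|,$$
where $\kappa$ and $\rho<1$ depend only on $n,\tau,T',\eta$.
\end{lemma}
\begin{proof}
First let $\varepsilon=0$, and normalize the initial values to lie in $[0,1]$. All later values stay there. Call $i$ high from time $k$ if $y_i^s\ge\eta^s/2$ for all $s\ge k$, and low if the same holds for $1-y_i^s$. Because of the self-weight, it suffices to check $s=k$. So every agent is high or low from time $0$.

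If $j$ is high from time $k$ and $j\to i$ is active at a step $s\ge k+\tau$, then $i$ is high from time $s+1$. The same holds for low agents. Divide time into blocks of length $\tau+T'$. In each block, a root for the last $T'$ steps belongs to one of the two classes. That class gains a member unless it already contains everyone. After $n$ blocks, one class contains everyone. Hence $S^N\le(1-\eta^N/2)S^0$ for $N=n(\tau+T')+\tau$, and this estimate can be iterated. The general case follows by fixing the coefficients and superposing the responses to the perturbations.
\end{proof}

\section{Distributed Reset Schemes on Directed Networks}
\subsection{Distributed Control Scheme}
The PI+R law of \cite{ZLC} is
\begin{equation}\label{pir}
u_i^k=h_1\xi_i^k+h_2\nu_i^k,\qquad
\nu_i^k=\begin{cases}\nu_i^{k-1}+\xi_i^k,&\xi_i^{k-1}\xi_i^k>0,\\ \xi_i^k,&\text{otherwise}.\end{cases}
\end{equation}

For the PI+MR law, fix an even integer $M$ with
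\begin{equation}\label{period}
M\ge2\Delta+2\ \text{ for fixed graphs},\qquad M\ge4\Delta+4\ \text{ for switching graphs}.
\end{equation}
Agent $i$ is switched on at an arbitrary time $k_i[0]\ge0$, and $u_i=0$ before then. Its reset instants are $k_i[t]=k_i[0]+tM$, and $E_i[t]$ is the value of $\xi_i$ at $k_i[t]$. Starting from $\hat\nu_i[0]=\nu_i[0]=0$, it computes for $t\ge1$
\begin{subequations}\label{mr}
\begin{align}
m_i[t]&=\operatorname{median}\{\xi_i^{k+1}-\xi_i^k:\ k_i[t-1]\le k\le k_i[t]-2\},\\
\hat\nu_i[t]&=\tfrac12\hat\nu_i[t-1]+\tfrac12\nu_i[t-1]+\tfrac16m_i[t],\\
\nu_i[t]&=\begin{cases}\min\{\hat\nu_i[t],\hat\nu_i[t-1]\},&E_i[t]\ge0,\\
\max\{\hat\nu_i[t],\hat\nu_i[t-1]\},&E_i[t]<0,\end{cases}\label{sel}
\end{align}
and for $t\ge0$ it applies
\begin{equation}
u_i^k=\begin{cases}\nu_i[t],&k_i[t]\le k\le k_i[t+1]-2,\\
\nu_i[t]+\tfrac13E_i[t],&k=k_i[t+1]-1.\end{cases}
\end{equation}
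\end{subequations}
The proportional action is thus a single pulse at the end of each cycle. The integral term is reset to one of its two latest candidates, according to the sign of the error. With a counter modulo $M$ as part of its state, the controller is time-invariant. The counters of different agents need not agree.

\subsection{Analysis of The Zero-crossing Scheme}
On the directed ring, $\xi_i=\lambda_{i-1}-\lambda_i$ with indices modulo $n$.

\begin{theorem}\label{th:ring}
Let $h_1\ge0$, $h_2>0$ and $d_i=0$. Let $n$ be a multiple of $4$ with $(1+h_2/4)^{n/2}\ge11$. Then, for suitable initial values of the states and the integrators, \eqref{plant} with \eqref{pir} has a solution on the directed ring along which every $|\xi_i^k|$ grows exponentially.
\end{theorem}
\begin{proof}
We look for a wave $\lambda_i^k=\rho^ky_{k-i}$ with $\rho>1$ and $y_{s+N}=-y_s$, where $2N$ divides $n$. Put $h=h_1+h_2$ and $g_s=y_{s+1}-y_s$, so that $\xi_i^k=\rho^kg_{k-i}$.

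Suppose that $g_0,\dots,g_{N-1}>0$. Then agent $i$ resets exactly when $N$ divides $k-i$. With $\nu_i^k=\rho^kV_s$ for $s=k-i\in\{0,\dots,N-1\}$, the closed loop reduces to
\begin{equation}\label{wave}
(\rho-h)g_s=-(\rho-1)y_s+\frac{h_2}{\rho}V_{s-1},\qquad V_s=\frac{V_{s-1}}{\rho}+g_s,
\end{equation}
where $V_{-1}$ is taken as $0$. The other half-periods follow because \eqref{pir} is odd. It therefore suffices to solve \eqref{wave} with $y_0=-1$, $y_N=1$ and all $g_s>0$.

If $h>1$, take $N=1$ and $\rho=2h-1$, which gives $g_0=2$. If $h=1$, take $N=2$ and $\rho>1$ with $\rho(\rho-1)=h_2$, which gives $g_0=g_1=1$.

Let $h<1$, $N=n/2$ and $\rho=1+\epsilon$ with $0<\epsilon\le h_2/20$. Then $0<\rho-h\le1$, and $g_0=\epsilon/(\rho-h)\ge\epsilon$. We claim that $g_s\ge(1+h_2/4)g_{s-1}$ for $s\ge1$. If this holds for all smaller indices, then
$$0\le V_{s-2}\le\sum_{j\le s-2}g_j\le4g_{s-1}/h_2.$$
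Subtracting consecutive equations in \eqref{wave} gives
$$(\rho-h)(g_s-g_{s-1})=\Big(\frac{h_2}{\rho}-\epsilon\Big)g_{s-1}-\frac{h_2\epsilon}{\rho^2}V_{s-2}
\ge\Big(\frac{h_2}{2}-5\epsilon\Big)g_{s-1}\ge\frac{h_2}{4}g_{s-1},$$
which proves the claim.

Now $y_N=-1+\sum_{s<N}g_s$ is continuous in $\epsilon\in[0,h_2/20]$. It equals $-1$ at $\epsilon=0$. At the other endpoint it is at least $-1+\frac15((1+h_2/4)^N-1)\ge1$. So $y_N=1$ for some $\epsilon>0$.
\end{proof}

\begin{remark}
Directed rings lie outside the assumptions of \cite{ZLC}. The growth comes from sampling: an agent passes its predecessor before the zero crossing is detected, and these small overshoots accumulate around the ring.
\end{remark}

\subsection{The Effectiveness of The Median Reset Scheme}
Put $\hat w_i[t]=d_i+\hat\nu_i[t]$ and $w_i[t]=d_i+\nu_i[t]$. Define the rate by $w_i^k=w_i[t]$ for $k_i[t]\le k<k_i[t+1]$, by $w_i^k=d_i$ before switch-on, and by $w_i^k=d_i^k$ for a leader. Then $\lambda_i^{k+1}-\lambda_i^k$ is $w_i^k$ plus the pulse at step $k$, if there is one. Write
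$$g_i^k=\sum_ja_{ij}^k(w_j^k-w_i^k),\qquad J_i[t]=\{k_i[t-1],\dots,k_i[t]-1\}.$$

\begin{lemma}\label{le:med}
Under Assumptions \ref{as:deg} and \ref{as:dwell} and condition \eqref{period}, $m_i[t]$ is a convex combination of the numbers $g_i^k$, $k\in J_i[t]$.
\end{lemma}
\begin{proof}
Agent $i$ gives no pulse during the $M-1$ sampled steps. So $\xi_i^{k+1}-\xi_i^k=g_i^k$ unless an in-neighbor gives a pulse at step $k$, or row $i$ changes between $k$ and $k+1$. Each agent gives at most one pulse in any $M$ consecutive steps.

On a fixed graph there are therefore at most $\Delta$ exceptional samples. Under switching, the row changes at most once and involves at most $2\Delta$ neighbors, so there are at most $2\Delta+1$. In both cases this is less than $M/2$. At least $M/2$ samples are at most the median, and at least $M/2$ are at least the median. Hence the median lies between two samples that are not exceptional.
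\end{proof}

Let $I$ be a closed interval containing all $d_i$ and all increments $d_i^k$ of the leaders, and let $D$ be its length.

\begin{theorem}\label{th:conv}
Consider \eqref{plant} with \eqref{period} and \eqref{mr}, under Assumptions \ref{as:deg} and \ref{as:dwell}.
\begin{itemize}
\item[(i)] All rates $w_i^k$ and all candidates $\hat w_i[t]$ remain in $I$.
\item[(ii)] If Assumption \ref{as:conn} holds and every leader's increment is eventually constant, then $\lambda_i^k-\lambda_j^k\to0$ exponentially for all $i,j$. This is also true from arbitrary initial contents of the controllers' memories.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{mr},
\begin{equation}\label{what}
\hat w_i[t]=\tfrac12\hat w_i[t-1]+\tfrac12w_i[t-1]+\tfrac16m_i[t].
\end{equation}
On $J_i[t]$ we have $w_i^k=w_i[t-1]$. By Lemma \ref{le:med}, the coefficient of this rate in $m_i[t]$ is at least $-1$. So \eqref{what} is a convex combination of earlier candidates and rates. Since $w_i[t]$ is one of two candidates, (i) follows by induction.

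For (ii), start after every agent has completed three cycles and the leaders' increments have been constant for $2M$ steps. Let $y_i^k=\hat w_i[t]$ for $k_i[t]\le k<k_i[t+1]$, and let $y_i^k=d_i^k$ for a leader. Every rate $w_j^k$ equals $y_j^k$ or $y_j^{k-M}$. Thus \eqref{what} has the form of Lemma \ref{le:cons}, with $\tau=2M$, $\varepsilon=0$ and self-weight at least $1/2$.

Suppose that $j\to i$ is present at a sufficiently late time $l$. By Assumption \ref{as:dwell}, row $i$ is constant on $2M$ consecutive instants containing $l$. These instants contain a full cycle of agent $i$. In the update that ends this cycle, agent $j$ has total weight at least $\underline a/6$. So Assumption \ref{as:conn} gives the connectivity required by Lemma \ref{le:cons}. The ranges of $y$ over successive delay windows are nested and shrink exponentially. Therefore all $w_i^k$ tend exponentially to one number $w^*$.

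Next put $z_i^k=\lambda_i^k-kw^*$. Below, $\varepsilon_i^k$ denotes exponentially small terms. At a step without a pulse, $z_i^{k+1}=z_i^k+\varepsilon_i^k$. At a pulse step $k$, the error was sampled at $l=k-M+1$, and $z_i^l-z_i^k$ is exponentially small. Hence
$$z_i^{k+1}=z_i^k+\tfrac13\sum_ja_{ij}^l(z_j^l-z_i^k)+\varepsilon_i^k.$$
Lemma \ref{le:cons} applies again, with connectivity verified as above, and gives (ii). The initial memories were not used.
\end{proof}

The next theorem gives the second control objective. It requires no connectivity.

\begin{theorem}\label{th:bound}
Consider \eqref{plant} with \eqref{period} and \eqref{mr} on any fixed digraph satisfying Assumption \ref{as:deg}. Let the leaders' increments vary arbitrarily in $I$, and let $E_0=\max_i|E_i[0]|$ be the largest error at switch-on. Then, for all $i$ and all $k\ge k_i[0]$,
$$|\xi_i^k|\le\tfrac43E_0+21MD,\qquad |u_i^k|\le\tfrac13E_0+6MD.$$
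\end{theorem}
\begin{proof}
Subtracting a common ramp from all states, assume that $I=[-D/2,D/2]$. Put
$$c=6M,\qquad R=E_0+12MD.$$
For $w\in I$, call a number $E$ \emph{safe with} $w$ if $|E+cw|\le R$. A safe number satisfies $|E|\le R+3MD$. Conversely, if $|E|\le R-3MD$, then $E$ is safe with every $w\in I$.

We prove that
\begin{equation}\label{inv}
E_i[t]\ \text{is safe with each of}\ \hat w_i[t],\ w_i[t],\ w_i[t+1].
\end{equation}
This is clear for $t=0$, and leaders have zero error. The induction runs over the time at which the candidate or rate is computed. At time $k_i[t]$ with $t\ge1$, three new pairs must be checked.

\emph{Step 1: $E_i[t]$ is safe with $\hat w_i[t]$.}
Let $E_j^*/3$ be the pulse of neighbor $j$ during $J=J_i[t]$, with $E_j^*=0$ if there is none. If $E_j^*=E_j[s]$, then $J$ contains the step $k_j[s+1]-1$. So every rate of $j$ on $J$ is $w_j[s]$ or $w_j[s+1]$, and it was computed before time $k_i[t]$. In all cases, $E_j^*$ is safe with every $w_j^l$, $l\in J$.

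Write $a=\sum_ja_{ij}$, $w=w_i[t-1]$ and $\hat w=\hat w_i[t-1]$. Summing the increments of $\xi_i$ over $J$ gives
\begin{equation}\label{err}
E_i[t]=\Big(1-\frac a3\Big)E_i[t-1]+\frac13\sum_ja_{ij}E_j^*+\sum_{l\in J}g_i^l.
\end{equation}
Let $G=\max_{l\in J}g_i^l$. Using the neighbors' rates at a step where this maximum is attained,
$$\sum_ja_{ij}E_j^*\le aR-c(G+aw).$$
Since $E_i[t-1]$ is safe with both $\hat w$ and $w$,
$$\Big(1-\frac a3\Big)E_i[t-1]\le\frac12(R-c\hat w)+\Big(\frac12-\frac a3\Big)(R-cw).$$
The last sum in \eqref{err} is at most $MG=cG/6$. Adding these bounds gives
$$E_i[t]\le R-c\Big(\frac{\hat w+w}{2}+\frac G6\Big)\le R-c\,\hat w_i[t],$$
where the last inequality uses \eqref{what} and $m_i[t]\le G$ from Lemma \ref{le:med}. The same argument with $\min_{l\in J}g_i^l$ gives $E_i[t]\ge-R-c\,\hat w_i[t]$.

For the other two pairs, assume that $E_i[t]\ge0$. The case $E_i[t]<0$ is symmetric.

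\emph{Step 2: $E_i[t]$ is safe with $w_i[t]$.}
By \eqref{sel}, $w_i[t]\le\hat w_i[t]$. Therefore
$$-R\le-3MD\le E_i[t]+cw_i[t]\le R.$$

\emph{Step 3: $E_i[t-1]$ is safe with $w_i[t]$.}
If $E_i[t-1]\ge0$, repeat Step 2 using $w_i[t]\le\hat w_i[t-1]$. Otherwise the sampled error has crossed zero. Since $|g_i^l|\le D$, equation \eqref{err} gives
$$0\le E_i[t]\le\tfrac23E_i[t-1]+\tfrac13(R+3MD)+MD.$$
Hence $|E_i[t-1]|\le R/2+3MD\le R-3MD$, so $E_i[t-1]$ is safe with every rate. This proves \eqref{inv}.

It follows that $|E_i[t]|\le E_0+15MD$ for all $i,t$. Before the next reset instant, $\xi_i^k$ differs from $E_i[t]$ by at most $MD$ plus one weighted pulse from each neighbor. So $|\xi_i^k|\le\frac43(E_0+15MD)+MD$. Finally, $|\nu_i[t]|\le D$ by Theorem \ref{th:conv}(i), which gives the bound on $u_i^k$.
\end{proof}

\begin{remark}
When cycles are not aligned, an agent may see a neighbor's pulse together with either of the two adjacent rates. The pulse must therefore be safe with both. This is why it is placed at the end of the cycle, and why \eqref{sel} selects between two candidates.
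\end{remark}

\subsection{Further Discussion}
The removal of scale fragility extends to agents of any order. Consider
\begin{equation}\label{gen}
x_i^{k+1}=Ax_i^k+Bu_i^k,\qquad \xi_i^k=\sum_ja_{ij}^kC(x_j^k-x_i^k)+\omega_i^k,
\end{equation}
where $x_i\in\mathbb R^q$ and the measurement noise satisfies $\|\omega_i^k\|\le\bar\omega$. Suppose that $(A,B)$ is stabilizable, $(C,A)$ is detectable, and all eigenvalues of $A$ lie in the closed unit disc.

Choose coordinates $x=(x_c,x_s)$ with $A=\operatorname{diag}(A_c,A_s)$, where $A_c$ has its spectrum on the unit circle and $A_s$ is Schur stable. Let $B_c$ be the corresponding block of $B$. Detectability puts the unobservable subspace inside $\{x_c=0\}$, and stabilizability makes $(A_c,B_c)$ controllable. So there are matrices $O_l$ and $K_l$ such that
\begin{equation}\label{dead}
\sum_{l=0}^{q-1}O_lCA^lx=x_c\ \text{ for all }x,\qquad \sum_{l=0}^{q-1}A_c^{-l-1}B_cK_l=\mathrm{Id}.
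\end{equation}

Put $f=4\Delta+1$, $N=(q+1)f+1$ and $M=(N+1)q$. Each agent repeats the following cycle on its own counter.
\begin{enumerate}
\item It applies $u_i=0$ for $N$ blocks of $q$ steps. Let $k$ be the first step after these blocks.
\item For each block, starting at time $b$ say, it forms $v_b=A_c^{k-b}\sum_{l<q}O_l\xi_i^{b+l}$.
\item It takes the point $v$ of least norm that lies in the convex hull of every $N-f$ of these $N$ vectors.
\item It applies the burst $u_i^{k+l}=\frac12K_lv$ for $0\le l<q$, and then resets its memory.
\end{enumerate}
The point $v$ exists by Helly's theorem, which states that finitely many convex sets in $\mathbb R^q$ intersect if every $q+1$ of them do. Indeed, any $q+1$ of these hulls together omit at most $(q+1)f<N$ of the vectors, so they share one.

\begin{theorem}\label{th:gen}
Let $(A,B,C)$ be stabilizable and detectable, with all eigenvalues of $A$ in the closed unit disc. The above controller depends only on $(A,B,C)$ and $\Delta$. On every network satisfying Assumptions \ref{as:deg}--\ref{as:conn}, and from arbitrary states, counters and memories,
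$$\max_{i,j}\|x_i^k-x_j^k\|+\max_i\|u_i^k\|\le\kappa_0\rho_1^k+\kappa_1\bar\omega$$
for some $\rho_1<1$. The constants may depend on the network, and only $\kappa_0$ depends on the initial data. In particular, synchronization is exact and exponential when there is no noise.
\end{theorem}
\begin{proof}
After $2M$ steps, all bursts are computed from actual measurements, so we start there. Put $Y_i^k=A_c^{-k}x_{c,i}^k$. This vector is constant while $u_i=0$. By \eqref{dead}, a burst starting at time $k$ changes it by $\frac12A_c^{-k}v$. Let $\bar Y_i$ equal $Y_i$ outside bursts, and let it keep its pre-burst value until a burst is complete.

Call a block of agent $i$ clean if row $i$ is constant on it and none of the in-neighbors in that row is in a burst during it. The $N$ blocks cover $M-q$ steps. They contain at most one change of the row, and so involve at most $2\Delta$ neighbors. They meet at most one burst of each neighbor, and a burst meets at most two blocks. Hence at most $f$ blocks are not clean.

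On a clean block, agent $i$ and its neighbors move freely, so \eqref{dead} gives
\begin{equation}\label{clean}
v_b=A_c^k\sum_ja_{ij}^b(\bar Y_j^b-\bar Y_i^b)+O(\bar\omega).
\end{equation}
By construction, $v=\sum_b\theta_bv_b$ is a convex combination over clean blocks. At the last step $s$ of the burst, therefore,
$$\bar Y_i^{s+1}=\bar Y_i^s+\frac12\sum_b\theta_b\sum_ja_{ij}^b(\bar Y_j^b-\bar Y_i^s)+A_c^{-s}\varepsilon_i^s,\qquad \|\varepsilon_i^s\|\le\kappa\bar\omega.$$
At all other steps $\bar Y_i$ is unchanged.

This recursion has the form of Lemma \ref{le:cons}, with $\tau=M$ and self-weight at least $1/2$. If row $i$ is constant throughout a cycle, each in-neighbor receives total weight at least $\underline a/2$. Connectivity then follows as in the proof of Theorem \ref{th:conv}.

Fix a final time $k$, and apply the lemma to each coordinate of the sequences $s\mapsto A_c^k\bar Y_i^s$. Their diameter over $k-M\le s\le k$ is at most
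$$\kappa_0\rho^k\|A_c^k\|+\kappa\bar\omega\sum_{s<k}\rho^{k-s}\|A_c^{k-s}\|.$$
The norm $\|A_c^k\|$ grows at most polynomially, so this bound has the form stated in the theorem. By \eqref{clean}, a bound of the same form holds for $v$, and hence for the inputs.

The difference $x_{c,i}^k-A_c^k\bar Y_i^k$ is bounded by a constant times the last $q$ inputs. The component $x_{s,i}$ is the state of a stable system driven by $u_i$. Both obey a bound of the same form after $\rho_1<1$ is enlarged if necessary. This proves the theorem.
\end{proof}

Say that a causal controller has \emph{subexponential gain} if, for every $r>1$, it satisfies $\|u^k\|\le\kappa_r\sum_{l\le k}r^{k-l}\|\xi^l\|$ when started from rest. This includes both schemes designed above.

\begin{proposition}\label{pr:sharp}
If $A$ has an eigenvalue outside the closed unit disc, then every controller of subexponential gain fails to synchronize some noise-free network of two agents that satisfies Assumptions \ref{as:deg}--\ref{as:conn}.
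\end{proposition}
\begin{proof}
Take a leader at the origin and one follower with weight $a>0$. Choose $1<r<r'$ below the moduli of all eigenvalues outside the closed unit disc. Start the follower at a nonzero point of the spectral subspace of those eigenvalues.

If its state $x^k$ tends to zero, then $X=\sup_k(r')^{-k}\|x^k\|$ is finite, and the gain bound gives $\sup_k(r')^{-k}\|u^k\|\le\kappa aX$. Solve for the unstable component backward from infinity, and for the other component forward from zero. Both series converge geometrically and give $X\le\kappa'aX$, with $\kappa'$ independent of $a$. For small $a$ this forces $X=0$, a contradiction.
\end{proof}

\section{Some Analytical Cases}
Table \ref{tab} summarizes the first two cases. All entries are derived analytically.

\begin{table}[h]
\centering
\caption{Comparison of three integral schemes fed only by $\xi_i$}\label{tab}
\begin{tabular}{lccc}
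\toprule
&LTI&PI+R \eqref{pir}&PI+MR \eqref{mr}\\
\midrule
Consensus on all directed rings&no&no&yes\\
Worst peak error on a chain of length $n$&exponential&exponential&bounded\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Case 1. A Large Directed Ring}
The known LTI obstruction \cite{SPH,SSM,TBS} is recalled for comparison. Suppose that a proper rational controller stabilizes one follower of unit weight and rejects constant disturbances. The transfer function $H$ from predecessor to follower is then analytic for $|z|\ge1$, vanishes at infinity, and satisfies $H(z)=1+O((z-1)^2)$.

The expansion at $z=1$ shows that $|H|>1$ at some point with $|z|>1$. Hence $|H|=1$ at another such point. By the open mapping theorem, for every large $n$ the function $H$ equals a nontrivial $n$-th root of unity somewhere in $|z|>1$. This is a growing mode of the ring.

PI+R fails by Theorem \ref{th:ring}. PI+MR with $M=4$ converges for every $n$ by Theorem \ref{th:conv}.

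\subsection{Case 2. A Chain Behind A Maneuvering Leader}
Let agent $i$ follow agent $i-1$ with unit weight, and let agent $0$ be the leader. With $u_i^k-u_i^{k-1}$ read as an acceleration, this is also a constant-spacing platoon in which each vehicle measures only the gap ahead.

For an LTI controller, the maximum principle gives $|H|>1$ at some point of the unit circle, so some bounded leader motion is amplified exponentially along the chain. For PI+R, initialize the chain with the periodic extension of one fixed wave from Theorem \ref{th:ring}. Information travels one link per step, so the last error follows the growing wave for $n-2$ steps.

For PI+MR with $M=4$, Theorem \ref{th:bound} gives
$$|\xi_i^k|\le\tfrac43E_0+84D$$
for every $n$ and every leader motion with increments in $I$.

The settling time is also linear in $n$. Suppose that the leader's increment is a constant $w^*$ and that all agents are switched on within $M$ steps. Choose $\theta<1$ with $\theta^{-3M}=12/11$. Equation \eqref{what} gives weight $5/6$ to agent $i$ and $1/6$ to its predecessor, using candidates computed at most $3M$ steps earlier. Since $5/6+1/12=11/12$, induction gives $|w_i^k-w^*|\le\kappa D\,2^i\theta^k$. The same induction in \eqref{err}, where $2/3+1/6<11/12$, gives $|\xi_i^k|\le\kappa(E_0+D)2^i\theta^k$. So all errors are at most $\epsilon(E_0+D)$ after $O(n+\log(1/\epsilon))$ steps.

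\subsection{Case 3. Unknown Input Gains and Periodic Loads}
Both new controllers are positively homogeneous. An unknown input gain $b_i\in(0,1]$ is therefore equivalent to multiplying row $i$ of the weights by $b_i$. Theorems \ref{th:conv}--\ref{th:gen} remain valid, with $b_i\xi_i$ and $b_iu_i$ in place of $\xi_i$ and $u_i$.

Now suppose that the input of \eqref{gen} carries a disturbance $\Gamma F^k\delta_i$. Here $\delta_i$ is unknown, $\Gamma$ and $F$ are known, and the spectrum of $F$ lies in the closed unit disc. This covers polynomial trends and sinusoids of known frequencies. Add the internal model
$$\zeta_i^{k+1}=F\zeta_i^k+u_i''^{\,k},\qquad u_i^k=\Gamma\zeta_i^k+u_i'^{\,k}.$$
The agents with state $(x_i^k,\zeta_i^k+F^k\delta_i)$ and input $(u_i',u_i'')$ are identical, stabilizable and free of disturbances. Applying Theorem \ref{th:gen} to their observable part gives $C(x_i^k-x_j^k)\to0$ exponentially in the noise-free case.

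\section{Conclusions}
On directed networks of bounded in-degree, scale fragility is not forced by relative measurements or by the absence of communication. It affects all LTI integral controllers and the sampled zero-crossing reset, but median resets remove it for every stabilizable and detectable linear agent without exponentially unstable modes. For PI consensus on a fixed digraph, they also bound the transient independently of the network size.

The results assume a common sampling grid and an agent model that is known up to its input gain. The convergence rate depends on the network. The supply-demand loop that closes an isolated ED scheme around the consensus layer is not analyzed here. It remains open whether the in-degree bound can be dropped when the agents share no counter.

\end{document}
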